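\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,makecell}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\tp}{{\top}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\fM}{\mathfrak M}
\newcommand{\bX}{\bm X}
\newcommand{\bb}{\bm\beta}
\newcommand{\bh}{\bm h}
\newcommand{\bu}{\bm u}
\newcommand{\be}{\bm e}
\newcommand{\bG}{\bm G}
\newcommand{\bZ}{\bm Z}
\newcommand{\bth}{\bm\theta}
\newcommand{\bS}{\bm\Sigma}
\newcommand{\bO}{\bm\Omega}
\newcommand{\hw}{\widehat{\bm\omega}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
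\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf The Communication Complexity of Distributed Semi-Supervised Sparse Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A confidence interval for one coefficient of a sparse regression can be obtained by averaging local debiased estimators, at the cost of one number per machine, but only when there are few machines. Multi-round debiasing lifts this restriction by transmitting full gradients, and unlabeled data make it converge faster. We determine how much communication the problem requires and how much of it unlabeled data can replace. Suppose that $m$ machines hold $n$ labeled observations each, that the master holds $n^*\ge n$ covariate vectors, and that $s$ of the $p$ coefficients are nonzero, with $p$ polynomially large. If $n^*\gtrsim m(s\log p)^2$, one number per machine gives an interval of length $O((mn)^{-1/2})$. Below a small multiple of this threshold, every interactive protocol needs nearly $p/s$ bits. The classical restriction on the number of machines is therefore a property of the problem and not of averaging. When $n^*\ge s^3\log^2p$, we find the minimax length for every larger budget up to logarithmic factors. Below the threshold, the parametric rate costs $p\min\{sm/n^*,\sqrt{sm/n}\}$ bits in total, far fewer than the $mp$ numbers sent by gradient methods. The upper bound uses a randomized multilevel bias correction, and the lower bound uses a new inequality for approximate counting by many machines. In logistic regression the threshold is $n\asymp m(s\log p)^2$, however much unlabeled data is available.
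\end{abstract}

\noindent{\it Keywords}: Distributed learning; semi-supervised learning; debiased lasso; communication complexity; minimax lower bound

\section{Introduction}

Sparse regression is a standard tool when covariates outnumber observations, and debiasing \citep{ZZ14,vdG14,JM14} turns its estimates into confidence intervals for individual coefficients. On a single machine the limits of this approach are well understood. With $N$ observations, $s$ nonzero coefficients among $p$, and $s$ polynomially smaller than $\sqrt p$, the minimax length is of order $N^{-1/2}+s\log p/N$ \citep{CG17}. The second term can be removed when the design covariance is known \citep{CG17,JM18}. It can be reduced by unlabeled covariates when the precision matrix has a sparse row \citep{CZ23}.

Much less is known when the observations cannot be pooled. We consider the model
\begin{equation}\label{eq:model}
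Y=\bX^\tp\bb^*+\epsilon,\qquad \bb^*\in\mathbb R^p,\quad |\bb^*|_0\le s,
\end{equation}
with $N=mn$ labeled observations divided equally among $m$ machines. The first machine, called the master, also holds unlabeled covariates, and has $n^*\ge n$ covariate vectors in all. The goal is an interval for one prespecified coefficient $\beta_1^*$, ideally of length $O(N^{-1/2})$.

There are two main approaches. The divide-and-conquer (DC) method averages local debiased estimators \citep{Lee17,Battey18}. For one coefficient it sends one number per machine. Since the local biases do not average out, its guarantee requires
\begin{equation}\label{eq:dc}
m\ll n/(s\log p)^2 .
\end{equation}
Multi-round methods \citep{Wang17,Jordan19} avoid this restriction by having every machine send a $p$-dimensional gradient in every round. Our starting point is the DISSD estimator of \citet{Tu23}. It debiases the aggregated gradient with a single precision matrix estimated from the master's $n^*$ covariates, and needs fewer rounds when $n^*$ is large. It sends $O(Tmp)$ numbers in $T$ rounds. These results leave three questions open. Is \eqref{eq:dc} necessary for short messages? When it fails, where between $m$ and $mp$ does the true cost lie? How much of that cost can unlabeled data replace?

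Existing communication lower bounds do not answer these questions. For sparse models they mostly concern estimation of the whole vector \citep{Zhang13,Braverman16,Acharya22} or the search for one hidden coordinate or correlation \citep{Shamir14,DS18}. Sharp results are also known for the correlation between two parties \citep{Hadar19} and for testing a dense Gaussian mean \citep{Szabo23}. \citet{FN23} use short messages in sparse regression when the signals are strong enough for support recovery. For a single coefficient the difficulty comes from weak confounders, which no machine can see but whose joint effect exceeds $N^{-1/2}$.

This paper makes three contributions.
\begin{itemize}
\item We locate the limit of short messages up to constants. For every budget from $Cm\log p$ to $p^{1-\gamma}/s$ bits, with $\gamma>0$ fixed, the minimax length is of order
\[
\frac1{\sqrt N}+\frac{s\log p}{\sqrt{nn^*}}
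\]
(Theorem \ref{thm:short}). Thus the order of \eqref{eq:dc} cannot be improved by any protocol with short messages, however many rounds it uses. Unlabeled data move the limit: each additional machine requires about $(s\log p)^2$ of them.
\item We determine the trade-off for larger budgets. With $B$ bits in total and $N_B=nB/p$, the minimax length is, up to logarithmic factors in the second term,
\begin{equation}\label{eq:Psi}
\frac1{\sqrt N}+\Psi(B),\qquad
\Psi(B)=\min\left\{\frac{s}{\sqrt{nn^*}},\ \sqrt{\frac{s}{N_B(N_B+n^*)}}\right\}
\end{equation}
(Theorems \ref{thm:upper} and \ref{thm:lower}). Spending the budget on full gradients from $B/p$ machines would leave a bias of $s/\sqrt{N_B(N_B+n^*)}$. The optimum is smaller by a factor $\sqrt s$.
\item We show that the benefit of unlabeled data depends on the model. In logistic regression the minimax length with short messages is of order $N^{-1/2}+s\log p/n$, even if the law of the covariates is known (Theorem \ref{thm:logit}).
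\end{itemize}

\begin{table}[h]
\centering\small
\caption{Cost of an interval of length $O(N^{-1/2})$ for one coefficient, omitting logarithmic factors in the cost. The conditions for DISSD are those for an exactly sparse precision matrix.}\label{tab}
\medskip
\begin{tabular}{cccc}
\hline
Method & Bits sent to the master & Main requirement & Lower bound\\ \hline
DC \citep{Battey18} & $m$ & $n\gg m(s\log p)^2$ & \\
DISSD \citep{Tu23} & $Tmp$ & \makecell{$n^*\gg s^3\log^2p$, $N\gg(s\log p)^2$,\\ sparse precision matrix} & \\
Section \ref{sec:short} & $m$ & $n^*\gtrsim m(s\log p)^2$ & Theorem \ref{thm:short}\\
Section \ref{sec:full} & $m+p\min\{\frac{sm}{n^*},\sqrt{\frac{sm}{n}}\}$ & $n^*\ge s^3\log^2p$ & Theorem \ref{thm:lower}\\ \hline
\end{tabular}
\end{table}

Table \ref{tab} compares the methods. Our upper bounds hold for sub-Gaussian designs and do not need a sparse precision matrix, an assumption whose removal \citet{Tu23} proposed as future work. The upper bound in \eqref{eq:Psi} keeps their condition $n^*\ge s^3\log^2p$, and the lower bound assumes $p\ge m^2s^5$. As in the interactive model of \citet{Zhang13}, broadcasts by the master are not charged. This strengthens the lower bounds, and Remarks \ref{rem:down1} and \ref{rem:down2} describe what our protocols broadcast.

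\subsection{Paper Organization and Notations}

Section \ref{sec:short} treats short messages, Section \ref{sec:full} general budgets, and Section \ref{sec:glm} logistic regression. Section \ref{sec:end} lists what remains open. The proofs are in the Appendix.

We write $|\bm v|_q$ for the $\ell_q$ norm, $|\bm v|_0$ for the number of nonzero entries, and $\be_l$ for the $l$-th basis vector. The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$, and $I(\cdot\,;\cdot)$ is mutual information. We put $\bS=\E[\bX\bX^\tp]$ and $\bO=\bS^{-1}$. Observations are indexed by $i$, machines by $j$ and coordinates by $l$. Machines $2,\dots,m$ are called workers. The positive constants $c,C$ may change from line to line and depend only on the constant $K_0$ below.

In a \emph{$B$-bit protocol} the workers write $B$ bits in total, one at a time. Three things determine who writes next and which function of its own data it writes: the earlier bits, all data on the master, and shared randomness independent of the data. The output is a function of the same three things. The number of rounds is unrestricted.

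\section{Inference with Short Messages for Sparse Linear Regression}\label{sec:short}

\subsection{Debiasing without a Sparse Precision Matrix}

The master must build a debiasing direction that works on other machines' data. The program of \citet{JM14} needs no sparsity of $\bO$, but it controls the bias only on the sample used to solve it. We obtain the population version of its constraint by exponential weights and online-to-batch averaging \citep{CBL06}.

Fix a coordinate $l$ and covariates $\bX_1,\dots,\bX_T$. Let $\eta=\sqrt{\log p/T}$, let $c_0$ be a small constant, and start from $\bG_0=\bm 0$. For $t=1,\dots,T$ put
\begin{equation}\label{eq:rec}
\bu_t=\be_l-\frac{c_0}{\eta}\,\frac{\sum_{k\ne l}\sinh(\eta G_{t-1,k})\be_k}{\sum_{k\ne l}\cosh(\eta G_{t-1,k})},\qquad
\bG_t=\bG_{t-1}+\bX_t\bX_t^\tp\bu_t ,
\end{equation}
and return $\hw_l=G_{T,l}^{-1}\sum_{t\le T}\bu_t$. This takes one pass and $O(Tp)$ operations.

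Each machine sets aside three disjoint folds of $n'=\lfloor n/3\rfloor$ labeled observations. Let $\cH$ consist of the master's first fold and half of its unlabeled covariates. Let $\cI$ be the union of all third folds, and let $\cI^+$ consist of $\cI$ and the remaining unlabeled covariates. The master computes a sparse initial estimator $\widehat\bb$ from its first fold by iterative hard thresholding (Lemma \ref{lem:iht}), and computes $\hw=\hw_1$ from $\cH$. Each worker then sends one number, its contribution to
\begin{equation}\label{eq:scalar}
\bar\beta_1=\widehat\beta_1+\frac1{|\cI|}\sum_{i\in\cI}\hw^\tp\bX_i(Y_i-\bX_i^\tp\widehat\bb).
\end{equation}
Throughout the paper, a transmitted number is clipped to $[-p^{20},p^{20}]$ and rounded to a multiple of $p^{-20}$, so it costs $O(\log p)$ bits.

\subsection{Theoretical Results for Short Messages}\label{sec:short_theory}

\begin{condition}\label{c:model}
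The observations are i.i.d.\ and follow \eqref{eq:model} with $\E[\bX\epsilon]=\bm 0$. For a fixed $K_0\ge4$,
\[
\sup_{|\bm v|_2=1}\|\bm v^\tp\bX\|_{\psi_2}\le K_0,\qquad \Lambda_{\min}(\bS)\ge1/K_0,\qquad \|\epsilon\|_{\psi_2}\le K_0,\qquad|\bb^*|_2\le K_0 .
\]
\end{condition}

\begin{condition}\label{c:size}
We have $s\ge2$, $N\le p$, $n^*\le p^3$, and $n\ge C_0s\log p$ for a sufficiently large $C_0=C_0(K_0)$.
\end{condition}

Condition \ref{c:size} is assumed everywhere, and it implies that $p$ is large. The bound $n^*\le p^3$ loses nothing, because Theorem \ref{thm:short} already gives the rate $N^{-1/2}$ at $n^*=p^3$. The minimax half-length of a $95\%$ interval is
\[
\fM(B)=\inf\Big\{\delta:\ \text{some $B$-bit protocol has }\Pb(|\bar\beta_1-\beta_1^*|\le\delta)\ge0.95\text{ under every law in Condition \ref{c:model}}\Big\}.
\]

\begin{proposition}\label{prop:dir}
Let $\bX$ satisfy Condition \ref{c:model} and let $T\ge C\log p$. With probability at least $1-p^{-3}$,
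\[
|\bS\hw_l-\be_l|_\infty\le C\sqrt{\log p/T},\qquad|\hw_l|_2\le C,\qquad|\hw_l|_1\le C\sqrt T .
\]
\end{proposition}

\begin{theorem}[Short messages]\label{thm:short}
(i) If $B\ge Cm\log p$, the estimator \eqref{eq:scalar} gives
\[
\fM(B)\le C\Big(\frac1{\sqrt N}+\frac{s\log p}{\sqrt{nn^*}}\Big).
\]
(ii) For each $\gamma\in(0,1)$ there are $c_\gamma>0$ and $p_\gamma$ such that, if $p\ge p_\gamma$, $ms^2\le p^{1-\gamma}$ and $B\le p^{1-\gamma}/s$, then
\[
\fM(B)\ge c_\gamma\Big(\frac1{\sqrt N}+\frac{s\log p}{\sqrt{nn^*}}\Big).
\]
\end{theorem}

In this range of budgets the parametric rate is attainable exactly when $m\lesssim n^*/(s\log p)^2$. For $n^*=n$ this is the boundary of \eqref{eq:dc}, including its logarithmic factor. Raising the budget from one number per machine to $p^{1-\gamma}/s$ bits gains at most a constant factor.

\begin{remark}\label{rem:down1}
The broadcast can also be made independent of $p$ apart from logarithms. The vector $\widehat\bb$ has $O(s)$ nonzero entries. Deleting the entries of $\hw$ smaller than $(n^*)^{-3/2}$ in absolute value leaves $O((n^*)^2)$ entries. It changes $\hw$ by $O((n^*)^{-1/2})$ in $\ell_2$ norm, so the conclusion of Proposition \ref{prop:dir} is preserved.
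\end{remark}

\section{Inference with a General Budget for Sparse Linear Regression}\label{sec:full}

\subsection{Multilevel Bias Correction}

With $\bh=\bb^*-\widehat\bb$, the bias of \eqref{eq:scalar} is $(\bS\hw-\be_1)^\tp\bh$, a sum of $O(s)$ terms at unknown coordinates. Gradient methods reduce it by locating these coordinates. Estimating the sum is cheaper. An entry of $\bh$ of size $a$ becomes visible after averaging over about $1/(na^2)$ machines. We therefore examine many random coordinates with few machines and few random coordinates with many machines, and combine the results in a telescoping sum. The idea comes from multilevel Monte Carlo \citep{Giles08} and precision sampling \citep{AKO11}. In Algorithm \ref{alg}, the parameter $\nu$ plays the role of $N_B$.

\begin{algorithm}[!t]
\caption{Multilevel semi-supervised debiased estimator}\label{alg}
\textbf{Input:} $\nu\in(0,N]$ and a large constant $C_\tau$. Put $M=\lceil\nu/n\rceil$, $Q=\lfloor\log_2\min(m,sM)\rfloor$ and $\tau_q=C_\tau\sqrt{\log p/(2^qn)}$.
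\begin{algorithmic}[1]
\STATE Compute $\widehat\bb$ by iterative hard thresholding (Lemma \ref{lem:iht}) on the first folds of machines $1,\dots,M$.
\STATE Compute $\hw$ by \eqref{eq:rec} with $l=1$, using $\cH$ and then the first folds of machines $2,\dots,M$. Each of these workers returns the updated pair $(\bG_t,\sum_{t'\le t}\bu_{t'})$.
\STATE The master computes $\widehat\bO=(\hw_1,\dots,\hw_p)^\tp$ by \eqref{eq:rec} from $\cH$ alone. Machine $j$ forms and rounds
\[
\bm g_j=\frac1{n'}\sum_{i\,\in\text{ second fold of machine }j}\widehat\bO\bX_i(Y_i-\bX_i^\tp\widehat\bb).
\]
For $0\le q\le Q$, let $\widehat\bh^{(q)}$ denote $2^{-q}\sum_{j\le2^q}\bm g_j$ with all entries of absolute value at most $\tau_q$ set to zero. The master knows $\widehat\bh^{(0)}$.
\FOR{$q=1,\dots,Q$}
\STATE Draw independently a uniform subset $J_q\subseteq\{1,\dots,p\}$ of size $\lceil p\min\{1,\nu/(2^qn)\}\rceil$. Machines $2,\dots,2^q$ send the entries of $\bm g_j$ in $J_q$.
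\ENDFOR
\STATE The master forms $\displaystyle\widetilde\bh=\widehat\bh^{(0)}+\sum_{q=1}^Q\frac p{|J_q|}\big(\widehat\bh^{(q)}-\widehat\bh^{(q-1)}\big)_{J_q}$, where the subscript sets entries outside $J_q$ to zero.
\STATE Each worker sends its contributions to the two sums below.
\end{algorithmic}
\textbf{Output:} $\displaystyle\bar\beta_1=\widehat\beta_1+\widetilde h_1+\frac1{|\cI|}\sum_{i\in\cI}\hw^\tp\bX_i(Y_i-\bX_i^\tp\widehat\bb)-\frac1{|\cI^+|}\sum_{i\in\cI^+}\hw^\tp\bX_i\bX_i^\tp\widetilde\bh$.
\end{algorithm}

\begin{remark}\label{rem:down2}
The only broadcast longer than $O(p)$ numbers is $\widehat\bO$. It is unnecessary if the covariates in $\cH$ are public. It is also unnecessary if $n\ge s^3\log^2p$, since each worker can then compute its own $\widehat\bO$ from its first fold, with no change in the proof.
\end{remark}

\subsection{Theoretical Results for a General Budget}\label{sec:full_theory}

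\begin{theorem}[Upper bound]\label{thm:upper}
Assume Condition \ref{c:model} and $n^*\ge s^3\log^2p$. Algorithm \ref{alg} uses at most $C\{m\log p+(p\nu/n)\log^2p\}$ bits. For every $u\ge1$, with probability at least $1-u^{-2}-C/p$,
\[
\Big|\bar\beta_1-\beta_1^*-\frac1{|\cI|}\sum_{i\in\cI}\hw^\tp\bX_i\epsilon_i\Big|\le Cu\,r_\nu,\qquad
r_\nu=\frac{s\log p}{\sqrt{Nn^*}}+\sqrt{\frac{s\log p}{Nn}}+\sqrt{\frac{s\log(2s)\log^2p}{\nu(\nu+n^*)}} .
\]
If also $r_\nu=o(N^{-1/2})$ and $\epsilon$ is independent of $\bX$ with $\sigma^2=\E\epsilon^2\ge1/K_0$, then
\[
\frac{\sqrt{|\cI|}\,(\bar\beta_1-\beta_1^*)}{\sigma(\hw^\tp\bS\hw)^{1/2}}\xrightarrow{d}\cN(0,1).
\]
\end{theorem}

The first two terms of $r_\nu$ are at most $N^{-1/2}$. The next theorem shows that no protocol improves on the third by more than logarithmic factors. It needs no lower bound on $n^*$.

\begin{theorem}[Lower bound]\label{thm:lower}
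If $p\ge m^2s^5$, then for every $B\ge1$,
\[
\fM(B)\ge c\Big(\frac1{\sqrt N}+\frac{\Psi(B)}{\log p}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor}
Assume $n^*\ge s^3\log^2p$ and $p\ge m^2s^5$. For every $B\ge Cm\log p$,
\[
c\big\{N^{-1/2}+\Psi(B)/\log p\big\}\le\fM(B)\le C\big\{N^{-1/2}+\Psi(B)\log^{7/2}p\big\}.
\]
Fix a sufficiently large constant $A$, and let $B^*$ be the least $B$ with $\fM(B)\le A/\sqrt N$. If $n^*\ge m(s\log p)^2$, then $B^*\le Cm\log p$. There is $c_A>0$ such that, if $n^*\le c_Ams^2/\log^2p$, then
\[
\frac{c_A}{\log^2p}\ \le\ \frac{B^*}{p\min\{sm/n^*,\sqrt{sm/n}\}}\ \le\ C\log^5p .
\]
\end{corollary}

Ignoring logarithms, unlabeled data have no effect on the cost while $n^*\le\sqrt{sN}$. The cost then falls in proportion to $1/n^*$ until it reaches $p/s$ at $n^*=ms^2$, where it drops to $m$.

Theorem \ref{thm:lower} rests on a counting problem. In our hard instances $\beta_1^*$ is nearly proportional to the number of weak confounders. A budget that suffices to examine a fraction $f$ of the coordinates should reveal this number only to within $\sqrt{s/f}$. Showing that most confounders go unnoticed does not prove this, because a protocol might learn a sum without learning its terms. The same obstacle arises in the Gap-Hamming problem \citep{CR12,Hadar19} and in its multiparty relatives \citep{WZ12}. The following inequality overcomes it when the terms are rare and every machine sees each of them through noise.

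\begin{proposition}[Approximate counting]\label{prop:count}
Let $d=p-1$ and $p\ge m^2s^5$. Let $\theta_1,\dots,\theta_d$ be i.i.d.\ Bernoulli$(\rho)$ with $\rho\le s/d$, and put $K=\sum_l\theta_l$. Machine $j$ holds $\bZ_j\in\{-1,1\}^d$. Given $\bth$, all entries are independent and
\[
\Pb(Z_{jl}=2\theta_l-1\mid\bth)=e^{\kappa_j}/(1+e^{\kappa_j}),
\]
where $\kappa_1=1$ and $\kappa_j=\kappa\le1$ for $j\ge2$. The transcript $\Pi$ of any deterministic $B$-bit protocol satisfies
\[
\Var\big(\E[K\mid\bZ_1,\Pi]\big)\le C_1(1+s\kappa^2B/p),
\]
where $C_1\ge1$ is an absolute constant.
\end{proposition}

\begin{remark}
The lower bounds in Theorems \ref{thm:short} and \ref{thm:lower} use only jointly Gaussian data. In those instances each row of $\bO$ has at most $s$ nonzero entries, and has bounded $\ell_1$ norm if $n^*\ge s^2\log p$. The design assumptions of \citet{Tu23} therefore do not make the problem easier.
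\end{remark}

\section{Inference with Short Messages for Sparse Logistic Regression}\label{sec:glm}

Now let $Y\in\{0,1\}$ and $\Pb(Y=1\mid\bX)=\psi'(\bX^\tp\bb^*)$, where $\psi(x)=\log(1+e^x)$. Define $\fM_{\rm logit}(B)$ in the same way as $\fM(B)$, with $\bX$ and the $s$-sparse vector $\bb^*$ as in Condition \ref{c:model}.

In a linear model an omitted covariate causes bias only through its correlation with $X_1$, which unlabeled data reveal. In a logistic model, omitting even an independent covariate attenuates the remaining coefficients \citep{Gail84}. The size of this effect can be learned only from labels.

\begin{theorem}\label{thm:logit}
If $B\ge Cm\log p$, then $\fM_{\rm logit}(B)\le C(N^{-1/2}+s\log p/n)$, and no unlabeled data are needed. Under the assumptions of Theorem \ref{thm:short}(ii),
\[
\fM_{\rm logit}(B)\ge c_\gamma\Big(\frac1{\sqrt N}+\frac{s\log p}{n}\Big),
\]
even if it is known that $X_1$ is a uniform sign independent of $(X_2,\dots,X_p)\sim\cN(\bm0,\bm I)$.
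\end{theorem}

\section{Concluding Remarks and Future Study}\label{sec:end}

We have determined the communication cost of a confidence interval for one coefficient, and the rate at which unlabeled data reduce it. Several questions remain. The bounds in Corollary \ref{cor} differ by logarithmic factors, and we have not optimized the condition $p\ge m^2s^5$. We do not know the full trade-off when $n^*<s^3\log^2p$, when broadcasts are charged, or when the number of rounds is bounded. For logistic regression our result covers only short messages.

\section{Appendix}

Appendix \ref{app:lem} collects the tools, including the main lemma for short messages. The three subsections after it prove the results of Sections \ref{sec:short}, \ref{sec:full} and \ref{sec:glm}. With probability at least $1-1/p$, all $|\bX_i|_2$ and $|Y_i|$ are at most $p$. When this and the good events in the proofs hold, no transmitted number is clipped, so we need only account for rounding.

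\subsection{Technical Lemmas}\label{app:lem}

\begin{lemma}[Standard facts; {\citealp[Chapters 2 and 4]{Ver18}}]\label{lem:std}
(a) We have $\|UV\|_{\psi_1}\le\|U\|_{\psi_2}\|V\|_{\psi_2}$. If $\|\xi\|_{\psi_1}\le b$, then $|\E e^{t\xi}-1-t\E\xi|\le Ct^2b^2$ for $|t|\le c/b$.

(b) An average of $T\ge\log p$ independent variables with $\psi_1$ norm at most $b$ is within $Cb\sqrt{\log p/T}$ of its mean with probability at least $1-p^{-4}$.

(c) Under Condition \ref{c:model}, let $\widehat\bS$ be the empirical second moment of $T\ge Ck\log p$ covariates. With probability at least $1-1/p$, every principal submatrix of $\widehat\bS-\bS$ of order at most $k$ has operator norm at most $1/(2K_0)$.
\end{lemma}

The next lemma is a version of the analysis of \citet{Jain14}.

\begin{lemma}\label{lem:iht}
Under Condition \ref{c:model}, machines $1,\dots,M$ can compute from their first folds a vector $\widehat\bb$ with $|\widehat\bb|_0\le Cs$ such that
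\[
|\widehat\bb-\bb^*|_2\le C\sqrt{s\log p/(Mn)}
\]
with probability at least $1-2/p$. They send at most $C(M-1)p\log p$ numbers.
\end{lemma}

\begin{proof}
Let $H$ keep the $(k+1)s$ entries of a vector that are largest in absolute value, where $k$ is a constant chosen below. Starting from $\bb^0=\bm0$, iterate
\[
\bb^{t+1}=H(\bm z),\qquad \bm z=\bb^t+\frac1{2K_0^2Mn'}\sum_i\bX_i(Y_i-\bX_i^\tp\bb^t).
\]
Let $S$ be the support of $\bb^*$, let $S'$ be the kept set, and put $U=S\cup S'$. Each of the at most $s$ entries of $\bm z$ on $S\setminus S'$ is no larger in absolute value than each of the at least $ks$ entries on $S'\setminus S$, where $\bb^*$ vanishes. Hence
\[
|H(\bm z)-\bb^*|_2\le|(\bm z-\bb^*)_U|_2+|\bm z_{S\setminus S'}|_2\le(1+k^{-1/2})|(\bm z-\bb^*)_U|_2 .
\]
The eigenvalues of $\bS$ lie in $[1/K_0,K_0^2]$. By Lemma \ref{lem:std}(b) and (c), simultaneously for all $t$,
\[
|(\bm z-\bb^*)_U|_2\le\{1-1/(4K_0^3)\}|\bb^t-\bb^*|_2+C\sqrt{ks\log p/(Mn)} ,
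\]
where the last term also absorbs rounding. Choose $k$ so that $(1+k^{-1/2})\{1-1/(4K_0^3)\}<1$. Since $|\bb^*|_2\le K_0$ and $Mn\le p$, it suffices to run $C\log p$ iterations.
\end{proof}

In the lower bounds we condition on the shared randomness, so protocols are deterministic. We use three standard facts.
\begin{itemize}
\item[(F1)] For fixed data on the master, the workers' data that produce a given transcript $\Pi$ form a product set. Independent workers therefore remain independent given the master's data and $\Pi$.
\item[(F2)] If $W_1,W_2,\dots$ are independent given $V$, then $\sum_kI(W_k;\cF\mid V)\le I((W_k)_k;\cF\mid V)$ for any $\cF$.
\item[(F3)] By Pinsker's inequality, if $g$ takes values in an interval of length $b$, then $|\E_Pg-\E_{P'}g|^2\le b^2\KL(P\|P')/2$.
\end{itemize}
We also use the inequality
\begin{equation}\label{eq:log}
-\log r\le1/r-1=(1-r)+(1-r)^2/r,\qquad r>0 .
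\end{equation}

For each $S\subseteq\{2,\dots,p\}$ with $|S|\le s-1$, let $P_S$ be a law of $(\bX,Y)$, and put $V_S=(Y,X_1,(X_l)_{l\in S})$. We call this family \emph{$a$-consistent} if the following two properties hold.
\begin{itemize}
\item Under $P_S$, the coordinates $X_l$ with $l\notin S\cup\{1\}$ are independent of each other and of $V_S$.
\item For such $l$ and $|S|\le s-2$, we have $dP_{S\cup\{l\}}/dP_S=e^\xi$, where $\xi$ is a function of $(V_S,X_l)$ that satisfies $\E[e^\xi\mid V_S]=1$ and $\|\xi\|_{\psi_1}\le a$ under $P_S$.
\end{itemize}
The same definition, with $Y$ deleted, applies to laws of $\bX$.

\begin{lemma}\label{lem:detect}
Let $(P_S)$ be $a$-consistent and let its $\bX$-marginals be $a_0$-consistent, where $a_0\le a$ and $\alpha^2:=na^2+n^*a_0^2\le\log p$. For a $B$-bit protocol, let $\bar P_k$ be the law of the master's data and the transcript when $S$ is uniform among sets of size $k$. Then
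\[
\TV(\bar P_0,\bar P_{s-1})\le Cs\,e^{C\alpha\sqrt{\log p}}\Big(\sqrt{m/p}+N_Ba^2\log p\Big).
\]
\end{lemma}

\begin{proof}
Let $\cF$ consist of the master's data and $\Pi$. Fix $S$ with $|S|\le s-2$ and work under $P_S$. Write $\avg_l$ for the average over the at least $p/2$ indices $l\notin S\cup\{1\}$. Let $\Lambda_{jl}$ be the likelihood ratio of $S\cup\{l\}$ to $S$ for all data on machine $j$. By convexity and the triangle inequality, it suffices to show that
\[
D:=\E\Big(1-\avg_l\E\Big[\prod_j\Lambda_{jl}\,\Big|\,\cF\Big]\Big)_+
\]
is at most $1/s$ times the claimed bound. Indeed, $D$ is the total variation distance caused by adding one random coordinate to $S$.

\emph{Truncation.} Put $\alpha_1=\alpha$ and $\alpha_j=a\sqrt n$ for $j\ge2$. Lemma \ref{lem:std}(a) and $\E e^\xi=1$ give $|\E\xi|\le C\|\xi\|_{\psi_1}^2$. Hence $\E\Lambda_{jl}^t\le e^{Ct^2\alpha_j^2}$ for $1\le|t|\le c/a$. By Condition \ref{c:size}, the values $t=4$ and $t=\pm\sqrt{\log p}/\alpha_j$ are allowed. Let $\widetilde\Lambda_{jl}$ be $\Lambda_{jl}$ clipped to $[e^{-\kappa_j},e^{\kappa_j}]$, where $\kappa_j=C'\alpha_j\sqrt{\log p}$. For $C'$ large, Markov's inequality gives
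\[
\|\widetilde\Lambda_{jl}-\Lambda_{jl}\|_{L^2}\le\|1+\Lambda_{jl}\|_{L^4}\,\Pb(|\log\Lambda_{jl}|>\kappa_j)^{1/4}\le p^{-10}.
\]
Machines are independent, so replacing every $\Lambda_{jl}$ by $\widetilde\Lambda_{jl}$ changes $D$ by at most $2mp^{-10}$.

\emph{Expansion.} Write $\kappa$ for the common value of $\kappa_j$, $j\ge2$, and put $r_{jl}=\E[\widetilde\Lambda_{jl}\mid\cF]$. By (F1), $\E[\prod_j\widetilde\Lambda_{jl}\mid\cF]=\widetilde\Lambda_{1l}\prod_{j\ge2}r_{jl}$. Apply $1-x\le-\log x$ to the last product, and then \eqref{eq:log}. This gives
\[
1-\widetilde\Lambda_{1l}\prod_{j\ge2}r_{jl}\le\E\Big[(1-\widetilde\Lambda_{1l})+\widetilde\Lambda_{1l}\sum_{j\ge2}(1-\widetilde\Lambda_{jl})\,\Big|\,\cF\Big]+e^{2\kappa_1}\sum_{j\ge2}(r_{jl}-1)^2 .
\]

\emph{The linear term.} The variables $1-\Lambda_{1l}$ and $\widetilde\Lambda_{1l}(1-\Lambda_{jl})$, for all $l$ and $j\ge2$, are mutually orthogonal by consistency. Their second moments are at most $Ce^{4\kappa_1}$. The average over $l$ of the conditional expectation above therefore has $L^1$ norm at most $Ce^{2\kappa_1}(\sqrt{m/p}+mp^{-10})$, whatever the protocol.

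\emph{The quadratic term.} Let $V$ collect $V_S$ over all observations of all workers, and let $W_{jl}$ be column $l$ of the design on machine $j$. Since $\E[\Lambda_{jl}\mid V]=1$, Jensen's inequality and (F3) give
\[
\E(r_{jl}-1)^2\le(e^\kappa-e^{-\kappa})^2I(W_{jl};\cF\mid V)+2p^{-20}.
\]
The columns are independent of each other, of $V$ and of the master's data. By (F2), the mutual informations sum over $j$ and $l$ to at most $H(\Pi)\le B$.

Combining these bounds with $m\le p$ yields $D\le Ce^{4\kappa_1}(\sqrt{m/p}+\kappa^2B/p)$. Since $\kappa^2B/p=C'^2N_Ba^2\log p$, the lemma follows.
\end{proof}

We apply this lemma to Gaussian instances of the kind used on one machine by \citet{CG17} and \citet{JM18}.

\begin{lemma}\label{lem:gauss}
There are constants $c,C$ with the following property. If $0<a_0\le a$, $\alpha^2:=na^2+n^*a_0^2\le c\log p$ and
\begin{equation}\label{eq:small}
Cs\,e^{C\alpha\sqrt{\log p}}\big(\sqrt{m/p}+N_Ba^2\log p\big)\le1/2,
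\end{equation}
then $\fM(B)\ge saa_0/4$.
\end{lemma}

\begin{proof}
Under $P_S$, let $(\bX,Y)$ be centered Gaussian with unit variances. Its only nonzero covariances are $\E[X_1X_l]=a_0$ and $\E[YX_l]=a$ for $l\in S$. Since $sa^2\le1/8$, the joint covariance has eigenvalues in $[1/2,3/2]$. The normal equations give
\[
\beta_1^*=-\frac{aa_0|S|}{1-a_0^2|S|},\qquad\beta_l^*=(a-a_0\beta_1^*)\,\mathbb I(l\in S)\quad(l\ge2),
\]
so Condition \ref{c:model} holds.

The law of $V_S$ is the same under $P_S$ and $P_{S\cup\{l\}}$. Under the latter, $X_l$ given $V_S$ is $\cN(\varrho U,1-\varrho^2)$. Here $U$ is a standard normal linear function of $V_S$, and $\varrho^2\le2(a^2+a_0^2)$. Thus
\[
\xi=-\frac12\log(1-\varrho^2)+\frac{2\varrho UX_l-\varrho^2(U^2+X_l^2)}{2(1-\varrho^2)},
\]
and the family is $Ca$-consistent. With $Y$ deleted we have $\varrho^2\le2a_0^2$, so the marginals are $Ca_0$-consistent. By Lemma \ref{lem:detect}, $\TV(\bar P_0,\bar P_{s-1})\le1/2$.

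The values of $\beta_1^*$ at $|S|=0$ and $|S|=s-1$ differ by at least $saa_0/2$. An interval of half-length below $saa_0/4$ would give a test with both error probabilities at most $0.05$, which is impossible.
\end{proof}

\subsection{Proofs of the Results in Section \ref{sec:short_theory}}

\begin{proof}[Proof of Proposition \ref{prop:dir}]
For use in Algorithm \ref{alg}, we allow adapted rounding errors in $\bG_t$ whose $\ell_\infty$ norms sum to at most one.

Let $\bm\xi_t=\bX_t\bX_t^\tp\bu_t$, and let $\E_t$ denote expectation given the past. We have $u_{t,l}=1$ and $\eta|\bu_t|_1\le\eta+c_0\le2c_0$. For small $c_0$, Lemma \ref{lem:std}(a) gives
\begin{equation}\label{eq:mgf}
\E_te^{\pm\eta\xi_{t,k}}\le1\pm\eta(\bS\bu_t)_k+C\eta^2\bu_t^\tp\bS\bu_t ,
\end{equation}
with $C$ independent of $c_0$. Put $\Phi(\bG)=\log\sum_{k\ne l}\cosh(\eta G_k)$. This function is minimized at $\bm0$ and is $\eta$-Lipschitz in $\ell_\infty$. By \eqref{eq:rec}, $\nabla\Phi(\bG_{t-1})=(\eta^2/c_0)(\be_l-\bu_t)$. Taking $c_0\le1/(2C)$, we obtain from \eqref{eq:mgf} that
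\begin{align*}
\E_te^{\Phi(\bG_{t-1}+\bm\xi_t)-\Phi(\bG_{t-1})}
&\le1+\nabla\Phi(\bG_{t-1})^\tp\bS\bu_t+C\eta^2\bu_t^\tp\bS\bu_t\\
&\le\exp\Big[\frac{\eta^2}{c_0}\Big\{(\bS\bu_t)_l-\frac12\bu_t^\tp\bS\bu_t\Big\}\Big].
\end{align*}
Let $\bar\bu=T^{-1}\sum_t\bu_t$ and $v=T^{-1}\sum_t\bu_t^\tp\bS\bu_t$. Then $v\ge1/K_0$ and $v\ge\bar\bu^\tp\bS\bar\bu$. By Markov's inequality for the resulting supermartingale, with probability at least $1-p^{-5}$,
\begin{equation}\label{eq:pot}
0\le\Phi(\bG_T)-\Phi(\bm0)\le\frac{\log p}{c_0}\big\{(\bS\bar\bu)_l-v/2\big\}+6\log p .
\end{equation}
Take also $c_0\le1/(24K_0)$. Then $v/4\le(\bS\bar\bu)_l\le K_0\sqrt v$. It follows that $v\le16K_0^2$, $|\bar\bu|_2\le C$ and $(\bS\bar\bu)_l\ge1/(4K_0)$. Now \eqref{eq:pot} gives $\Phi(\bG_T)\le C\log p$, so $|G_{T,k}|/T\le C\eta$ for $k\ne l$.

By \eqref{eq:mgf} again, $\exp[\pm\eta\sum_t\{\xi_{t,k}-(\bS\bu_t)_k\}-C\eta^2Tv]$ has mean at most one for each $k$. Hence $|\bG_T/T-\bS\bar\bu|_\infty\le C\eta$ outside a further event of probability $2p^{-4}$. In particular $G_{T,l}/T\ge1/(8K_0)$. Dividing $\bar\bu$ by this number gives all three claims. Rounding $\sum_t\bu_t$ changes only the constants.
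\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:short}]
(i) Put $\bh=\bb^*-\widehat\bb$. Work on the events of Proposition \ref{prop:dir}, with $T=|\cH|\ge n^*/4$, and of Lemma \ref{lem:iht}, with $M=1$. Given $\widehat\bb$ and $\hw$, the estimator \eqref{eq:scalar} has variance at most $C/N$. Its bias is at most
\[
|\bS\hw-\be_1|_\infty|\bh|_1\le C\sqrt{\log p/n^*}\cdot s\sqrt{\log p/n}.
\]
Rounding adds at most $p^{-20}$. Chebyshev's inequality completes the proof.

(ii) Comparing $\bb^*=\bm0$ with $\bb^*=cN^{-1/2}\be_1$ under standard Gaussian design and noise gives $\fM(B)\ge cN^{-1/2}$ for every $B$. Next, apply Lemma \ref{lem:gauss} with $a^2=c_1\log p/n$ and $a_0^2=c_1\log p/n^*$. The left side of \eqref{eq:small} is at most
\[
Cp^{C\sqrt{2c_1}}\big(p^{-\gamma/2}+p^{-\gamma}\log^2p\big).
\]
For $c_1$ small in terms of $\gamma$, this tends to zero as $p\to\infty$. Hence $\fM(B)\ge c_1s\log p/(4\sqrt{nn^*})$.
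\end{proof}

\subsection{Proofs of the Results in Section \ref{sec:full_theory}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Communication.} Steps 1 and 2 send at most $C(M-1)p\log p$ numbers, and $M-1<\nu/n$. The loop sends at most $\sum_q2^q|J_q|\le Qp\nu/n+2m$ numbers, and the last step sends $2m$. Since $Q\le\log_2p$, the bound on the number of bits follows.

\emph{Good events.} Put $\bh=\bb^*-\widehat\bb$ and $\bm b=\bS\hw-\be_1$. By Lemma \ref{lem:iht} and Proposition \ref{prop:dir}, with probability at least $1-C/p$,
\[
|\bh|_0\le Cs,\quad|\bh|_2\le C\sqrt{\frac{s\log p}{Mn}},\quad|\bm b|_\infty\le C\sqrt{\frac{\log p}{\nu+n^*}},\quad\max_{l,l'}|(\widehat\bO\bS-\bm I)_{ll'}|\le C\sqrt{\frac{\log p}{n^*}},
\]
and $\hw$ and the rows of $\widehat\bO$ have bounded $\ell_2$ norm. Conditionally on these vectors and on $\widehat\bb$, the mean of $\bm g_j$ before rounding is $\widehat\bO\bS\bh$. Because $n^*\ge s^3\log p$,
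\[
|\widehat\bO\bS\bh-\bh|_\infty\le C\sqrt{\frac{\log p}{n^*}}\cdot s\sqrt{\frac{\log p}{Mn}}\le C\sqrt{\frac{\log p}{sMn}} .
\]
Since $2^Q\le sM$, Lemma \ref{lem:std}(b) shows that $|2^{-q}\sum_{j\le2^q}\bm g_j-\bh|_\infty\le\tau_q$ for all $q\le Q$, outside an event of probability $1/p$. Each $\widehat\bh^{(q)}$ is then supported within the support of $\bh$, and $|\widehat\bh^{(q)}-\bh|_\infty\le2\tau_q$. We condition on all data outside $\cI^+$ and assume that these events hold.

\emph{Decomposition.} Let $\widehat\bS_{\cI}$ and $\widehat\bS_{\cI^+}$ be the empirical second moments on $\cI$ and $\cI^+$. Up to rounding, the quantity to be bounded is
\begin{equation}\label{eq:dec}
\bm b^\tp(\bh-\widehat\bh^{(Q)})+\bm b^\tp(\widehat\bh^{(Q)}-\widetilde\bh)+\hw^\tp(\widehat\bS_{\cI}-\bS)\bh-\hw^\tp(\widehat\bS_{\cI^+}-\bS)\widetilde\bh .
\end{equation}
Since $2^Qn\ge\min(N,s\nu)/2$, the first term is at most $Cs|\bm b|_\infty\tau_Q\le Cr_\nu$ in absolute value.

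For the second term, put $\bm d_q=\widehat\bh^{(q)}-\widehat\bh^{(q-1)}$, so that $|\bm d_q|_2^2\le Cs\tau_q^2$. For a uniform subset $J$ of fixed size, $(p/|J|)\sum_{l\in J}x_l$ has mean $\sum_lx_l$ and variance at most $(p/|J|)\sum_lx_l^2$. Thus $\E\widetilde\bh=\widehat\bh^{(Q)}$. Only the levels with $\max(1,\nu/n)<2^q\le sM$ contribute variance, and there are at most $C\log(2s)$ of them. At each such level,
\[
\frac p{|J_q|}|\bm d_q|_2^2\le\frac{2^qn}\nu\cdot Cs\tau_q^2\le\frac{Cs\log p}\nu .
\]
The second term therefore has second moment at most $C|\bm b|_\infty^2s\log(2s)\log p/\nu\le Cr_\nu^2$. The same calculation, together with $|\widehat\bh^{(Q)}|_2^2\le Cs\log p/\nu$, gives $\E|\widetilde\bh|_2^2\le Cs\log(2s)\log p/\nu$.

The last two terms of \eqref{eq:dec} have second moments at most $C|\bh|_2^2/N$ and $C\E|\widetilde\bh|_2^2/(N+n^*)$. Both are at most $Cr_\nu^2$, and Chebyshev's inequality gives the stated bound.

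Finally, $(\bS\hw)_1\ge1/2$ implies $\hw^\tp\bS\hw\ge c$. Given $\hw$, the variables $\hw^\tp\bX_i\epsilon_i$, $i\in\cI$, are i.i.d.\ and centered, with bounded third moments. Lyapunov's theorem gives the normal limit.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:count}]
We subtract from $K$ a control variate with conditional mean zero and bound the second moment of what remains.

\emph{Step 1: revealing random columns.} This is the pinning device of \citet{Mon08} and \citet{RT12}. Put $R=\lceil p/s\rceil$. Draw $L_1,\dots,L_R$ uniformly from $\{1,\dots,d\}$ and $t$ uniformly from $\{0,\dots,R-1\}$, all independently. Let $\cF$ consist of $\Pi$ and the entries $Z_{jL_i}$ with $j\ge2$ and $i\le t$. Conditioning on more information can only increase the variance that we have to bound.

Let $\rho_l=\Pb(\theta_l=1\mid Z_{1l})\le e\rho$. Then $\Var(\E[K\mid\bZ_1])\le d(e\rho)^2\le C$. From now on, condition on $\bZ_1$, $t$ and $L_1,\dots,L_t$, and average over them at the end. The $\theta_l$ are then independent with means $\rho_l$. It remains to bound
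\[
\mathcal V=\E\Big(\E\Big[\sum_l(\theta_l-\rho_l)\,\Big|\,\cF\Big]\Big)^2 .
\]

\emph{Step 2: the control variate.} Let $\ell(\bth)$ be the probability of the observed $\cF$ given $\bth$, and let $\bth^l$ be $\bth$ with its $l$-th entry flipped. Using the weights of \citet{Barker65}, define
\[
U_l=(\theta_l-\rho_l)\,\frac{2\ell(\bth^l)}{\ell(\bth)+\ell(\bth^l)} .
\]
Fix $\bth_{-l}$ and write $\ell_0,\ell_1$ for the likelihoods at $\theta_l=0,1$. The posterior weights of these two values are proportional to $(1-\rho_l)\ell_0$ and $\rho_l\ell_1$. Hence $\E[U_l\mid\cF,\bth_{-l}]=0$. In particular, $U_l$ is orthogonal to $\theta_{l'}-\rho_{l'}$ for $l'\ne l$. By Jensen's inequality,
\begin{equation}\label{eq:V}
\mathcal V\le\E\Big(\sum_l(\theta_l-\rho_l-U_l)\Big)^2=\sum_l\E(\theta_l-\rho_l-U_l)^2+\sum_{l\ne l'}\E[U_lU_{l'}].
\end{equation}
Below, a subscript $\bth$ denotes conditioning on $\bth$. The likelihood ratio of $Z_{jl}$ for flipping $\theta_l$ is $\Lambda_{jl}=\exp\{(1-2\theta_l)\kappa Z_{jl}\}$. By (F1), the workers are independent given $(\bth,\cF)$.

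\emph{Step 3: diagonal terms.} Summing over the possible values of $\cF$, we find
\begin{align*}
\E[(\theta_l-\rho_l-U_l)^2\mid\bth_{-l}]
&=\rho_l(1-\rho_l)\sum_{\cF}\{(1-\rho_l)\ell_1+\rho_l\ell_0\}\Big(\frac{\ell_1-\ell_0}{\ell_1+\ell_0}\Big)^2\\
&\le\rho_lD_l,\qquad\text{where }D_l=\sum_{\cF}\frac{(\ell_1-\ell_0)^2}{\ell_1+\ell_0}.
\end{align*}
For the fewer than $R$ revealed columns we use $D_l\le2$. For the others we use $D_l\le2\sum_{\cF}(\sqrt{\ell_1}-\sqrt{\ell_0})^2$, which is at most twice the Kullback--Leibler divergence in either order. Put $r_{jl}=\E_{\bth}[\Lambda_{jl}\mid\cF]$. Then $\ell(\bth^l)/\ell(\bth)=\prod_{j\ge2}r_{jl}$ and $\E_{\bth}r_{jl}=1$. By \eqref{eq:log} and (F3),
\[
D_l\le2\sum_{j\ge2}\E_{\bth}[-\log r_{jl}]\le2e\sum_{j\ge2}\E_{\bth}(r_{jl}-1)^2\le C\kappa^2\sum_{j\ge2}I_{\bth}(Z_{jl};\cF).
\]
Given $\bth$, the unrevealed entries are independent of each other and of the revealed ones. By (F2), their mutual informations with $\cF$ sum to at most $B$. The first sum in \eqref{eq:V} is therefore at most
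\[
C\rho(R+\kappa^2B)\le C(1+s\kappa^2B/p).
\]

\emph{Step 4: cross terms.} Fix $l\ne l'$ and the other entries of $\bth$. Let $w,x,y,z$ be the likelihoods at $(\theta_l,\theta_{l'})=(0,0),(1,0),(0,1),(1,1)$. The conditional expectation of $U_lU_{l'}$ equals $4\rho_l(1-\rho_l)\rho_{l'}(1-\rho_{l'})\sum_{\cF}\Xi$, where
\begin{align*}
\Xi&=\frac{wxy}{(w+x)(w+y)}+\frac{xyz}{(x+z)(y+z)}-\frac{wxz}{(w+x)(x+z)}-\frac{wyz}{(w+y)(y+z)}\\
&=\frac{(xy-wz)(wxy+wxz+wyz+xyz)}{(w+x)(w+y)(x+z)(y+z)} .
\end{align*}
The second factor in the numerator is at most $(w+x)(x+z)(y+z)$. Hence $\Xi\le x(1-\Gamma_{ll'})_+$, where $\Gamma_{ll'}=wz/(xy)$. Therefore
\begin{equation}\label{eq:cross}
\E[U_lU_{l'}]\le4\rho_{l'}\,\E\big[\theta_l(1-\theta_{l'})(1-\Gamma_{ll'})_+\big].
\end{equation}
When $(\theta_l,\theta_{l'})=(1,0)$, the ratios $w/x$, $z/x$ and $y/x$ correspond to flipping $l$, $l'$ and both. So
\[
\Gamma_{ll'}=\prod_{j\ge2}\frac{\E_{\bth}[\Lambda_{jl}\mid\cF]\,\E_{\bth}[\Lambda_{jl'}\mid\cF]}{\E_{\bth}[\Lambda_{jl}\Lambda_{jl'}\mid\cF]} .
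\]
For nonnegative $x_j$ we have $(1-\prod_jx_j)_+\le\sum_j|1-x_j|$. Each $\Lambda_{jl}$ is an affine function of $Z_{jl}$ with slope $\pm\sinh\kappa$. Thus (F3) and Jensen's inequality give
\begin{equation}\label{eq:cov}
\E_{\bth}(1-\Gamma_{ll'})_+\le e^2\sum_{j\ge2}\E_{\bth}\big|\mathrm{Cov}_{\bth}(\Lambda_{jl},\Lambda_{jl'}\mid\cF)\big|\le C\sum_{j\ge2}\sqrt{I_{\bth}(Z_{jl};Z_{jl'}\mid\cF)} .
\end{equation}

\emph{Step 5: averaging over the revealed columns.} For fixed $\bth$, $j$, $l$ and $L_1,\dots,L_R$, the chain rule gives
\[
\sum_{t=0}^{R-1}I_{\bth}(Z_{jl};Z_{jL_{t+1}}\mid\Pi,Z_{jL_1},\dots,Z_{jL_t})\le\log2 .
\]
By (F1), conditioning also on the other workers' revealed entries does not change these terms. The index $L_{t+1}$ is uniform and independent of $L_1,\dots,L_t$. So the average of $I_{\bth}(Z_{jl};Z_{jl'}\mid\cF)$ over $l'$, $t$ and the revealed columns is at most $1/R$.

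By \eqref{eq:cross}, \eqref{eq:cov} and Jensen's inequality, the average of the second sum in \eqref{eq:V} is at most
\[
C\rho d\cdot\E K\cdot\frac m{\sqrt R}\le\frac{Cms^{5/2}}{\sqrt p}\le C .
\]
Together with Steps 1 and 3, this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The term $N^{-1/2}$ was obtained in the proof of Theorem \ref{thm:short}. Let $s_0$ be the absolute constant chosen in Case 2.

\emph{Case 1: $sN_B\le n^*$ or $s<s_0$.} Apply Lemma \ref{lem:gauss} with
\[
a^2=\frac{c_1}{\max(n,sN_B)\log p},\qquad a_0^2=\frac{c_1}{\max(n^*,sN_B)\log p}.
\]
Since $ms^2\le\sqrt p$, the left side of \eqref{eq:small} is at most $Ce^{C\sqrt{2c_1}}(p^{-1/4}+c_1)$. This is at most $1/2$ for small $c_1$, so $\fM(B)\ge saa_0/4$. If $sN_B\le n^*$, then
\[
saa_0=\frac{c_1}{\log p}\min\Big\{\frac s{\sqrt{nn^*}},\sqrt{\frac s{N_Bn^*}}\Big\}\ge\frac{c_1\Psi(B)}{\log p}.
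\]
Otherwise $s<s_0$, and $saa_0=c_1/(N_B\log p)\ge c_1\Psi(B)/(\sqrt{s_0}\log p)$.

\emph{Case 2: $sN_B>n^*$ and $s\ge s_0$.} For a small constant $c_2\le1/64$, put
\[
f=\frac{N_B}{N_B+n^*},\qquad a^2=\frac{c_2}{(N_B+n^*)\log p},
\]
and note that $sf\ge1/2$. For $\bth\in\{0,1\}^d$ with $K=|\bth|_0$, let $Y$, $X_1$ and $\bm\zeta\in\mathbb R^d$ be independent and standard normal, and set
\[
\bX_{-1}=a(X_1+Y)\bth+\bm\zeta .
\]
Then $\E[Y\mid\bX]=a\bth^\tp(\bX_{-1}-aX_1\bth)/(1+a^2K)$, so
\begin{equation}\label{eq:b1}
\beta_1^*=-\frac{a^2K}{1+a^2K}.
\end{equation}
Since $sa^2\le1/32$, the joint covariance has eigenvalues in $[1/2,2]$ and Condition \ref{c:model} holds whenever $K\le s-1$.

\emph{Reduction to counting.} Give the master the labels of all its $n^*$ covariates, which can only help the protocol. Write $n_1=n^*$ and $n_j=n$ for $j\ge2$. The pairs $(X_{i,1},Y_i)$ do not depend on $\bth$, so we treat them as shared randomness. Let $\bm v_j$ be the vector of the values $X_{i,1}+Y_i$ on machine $j$. Outside an event of probability $me^{-n/8}$, we have $|\bm v_j|_2^2\le4n_j$ for all $j$. The remaining columns on machine $j$ are independent, with laws $F_{\theta_l}=\cN(a\theta_l\bm v_j,\bm I)$.

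Under $F_1$ and $F_0$, the variable $\log(dF_1/dF_0)$ is normal with variance $\sigma_j^2\le4a^2n_j$ and mean $\pm\sigma_j^2/2$. Put $\kappa_1=1$, and $\kappa_j=\kappa:=8a\sqrt{n\log p}\le1$ for $j\ge2$. The event $\{|\log(dF_1/dF_0)|\le\kappa_j\}$ has the same probability under both laws, and this probability is at least $1-p^{-4}$. Let $F_0',F_1'$ be the laws conditioned on it. Then
\[
F_+=\frac{e^{\kappa_j}F_1'-F_0'}{e^{\kappa_j}-1},\qquad F_-=\frac{e^{\kappa_j}F_0'-F_1'}{e^{\kappa_j}-1}
\]
are probability measures. A machine that holds the sign $Z_{jl}$ of Proposition \ref{prop:count} and draws from $F_+$ or $F_-$ accordingly obtains a column with law $F'_{\theta_l}$.

So, for every $\bth$, the machines in Proposition \ref{prop:count} can simulate the regression data without communication. The error in total variation is at most $mp^{-3}+me^{-n/8}\le0.01$. Also $\kappa^2B/p=64c_2f$.

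\emph{Two priors.} Let $P_\rho$ be the law of $\cF=(\bZ_1,\Pi)$, and put $\bar{\mathcal V}=C_1(1+64c_2sf)$. The score of $P_\rho$ in $\rho$ is $\E[K-d\rho\mid\cF]/\{\rho(1-\rho)\}$. Take
\[
\delta=\frac1{4\sqrt{\bar{\mathcal V}}},\qquad\rho'=\frac s{4d},\qquad\rho''=(1+\delta)\rho' .
\]
Proposition \ref{prop:count} and the Cauchy--Schwarz inequality give
\[
\TV(P_{\rho'},P_{\rho''})\le\frac12\int_{\rho'}^{\rho''}\frac{\sqrt{\bar{\mathcal V}}}{\rho(1-\rho)}\,\mathrm d\rho\le\delta\sqrt{\bar{\mathcal V}}=\frac14 .
\]
We have $s\delta^2\ge\{16C_1(1/s+64c_2)\}^{-1}$. Choose $c_2$ small and $s_0$ large so that $s\delta^2\ge25600$. By Chebyshev's inequality, under either prior $K$ is within $s\delta/16$ of its mean with probability at least $0.99$. On these events $K\le s-1$, and the values of $K$ under the two priors differ by at least $s\delta/8$. By \eqref{eq:b1}, the values of $\beta_1^*$ differ by at least $a^2s\delta/16$.

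An interval of half-length below $a^2s\delta/32$ would give a test between the priors with both error probabilities at most $0.07$. This contradicts the bound on total variation. Finally, $sf\ge1/2$ implies $\bar{\mathcal V}\le3C_1sf$, and hence
\[
\fM(B)\ge\frac{a^2s\delta}{32}\ge ca^2\sqrt{\frac sf}=\frac{c\,c_2}{\log p}\sqrt{\frac s{N_B(N_B+n^*)}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The leading average in Theorem \ref{thm:upper} has conditional variance at most $C/N$. Algorithm \ref{alg} therefore gives half-length $C(N^{-1/2}+r_\nu)$, and $r_N\le CN^{-1/2}$. Take $\nu=\min(N,cN_B/\log^2p)$ and use the better of Algorithm \ref{alg} and \eqref{eq:scalar}. This gives the upper bound on $\fM(B)$. The lower bound is Theorem \ref{thm:lower}.

The first claim about $B^*$ is Theorem \ref{thm:short}(i). For the second, put $\nu_0=\min(sN/n^*,\sqrt{sN})$, so that $p\nu_0/n=p\min\{sm/n^*,\sqrt{sm/n}\}$. The assumption on $n^*$ gives $p\nu_0/n\ge p/s\ge m$. The choice $\nu=\min(N,\nu_0\log^3p)$ makes $r_\nu\le CN^{-1/2}$, which proves the upper bound.

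Conversely, Theorem \ref{thm:lower} forces $\Psi(B^*)\le CA\log p/\sqrt N$. For small $c_A$, the quantity $s/\sqrt{nn^*}$ exceeds the right side. Hence $N_{B^*}(N_{B^*}+n^*)\ge sN/(CA\log p)^2$, which gives $N_{B^*}\ge c_A\nu_0/\log^2p$.
\end{proof}

\subsection{Proof of the Result in Section \ref{sec:glm}}

\begin{proof}[Proof of Theorem \ref{thm:logit}]
\emph{Lower bound.} Use the stated design. The term $N^{-1/2}$ follows by comparing $\bb^*=\bm0$ with $\bb^*=cN^{-1/2}\be_1$. Let $a^2=c_1\log p/n$ and $G\sim\cN(0,1)$, and define
\[
g_k(x)=\E\,\psi'\big(x+a\sqrt{s-1-k}\,G\big),\qquad P_S(Y=1\mid\bX)=g_{|S|}\Big(X_1+a\sum_{l\in S}X_l\Big).
\]
Since $g_k(x)=\E g_{k+1}(x+aG)$, the law of $V_S$ is the same under $P_S$ and $P_{S\cup\{l\}}$. Moreover $1-g_k(x)=g_k(-x)$, and $\log g_k$ is $1$-Lipschitz because $\log\psi'$ is. Hence $|\xi|\le a|X_l|+Ca$. The family is $Ca$-consistent, and its $\bX$-marginal does not depend on $S$. As in the proof of Theorem \ref{thm:short}(ii), Lemma \ref{lem:detect} with $a_0=0$ gives $\TV(\bar P_0,\bar P_{s-1})\le1/2$.

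Only the two ends of this family need to be logistic models. If $|S|=s-1$, then $P_S$ is logistic with $\beta_1^*=1$. Since $X_1=\pm1$, the law $P_\emptyset$ is logistic with $\bb^*=b\be_1$, where
\[
\psi'(b)=g_0(1)=\psi'(1)+\tfrac12\psi'''(1)(s-1)a^2+O(s^2a^4).
\]
As $\psi'''(1)<0$ and $sa^2$ is small, $1-b\ge csa^2=cc_1s\log p/n$. The testing argument of Lemma \ref{lem:gauss} gives the lower bound.

\emph{Upper bound.} By the Cauchy--Schwarz inequality there is a constant $A'$ such that, for all unit vectors $\bm v$ and all $|\bb|_2\le K_0$,
\begin{equation}\label{eq:trunc}
\E\big[(\bm v^\tp\bX)^2\,\mathbb I\{\max(|\bX^\tp\bb|,|\bX^\tp\bb^*|)\le A'\}\big]\ge1/(2K_0).
\end{equation}
Take a $p^{-1}$-net of $\{\bb:|\bb|_0\le s,\ |\bb|_2\le K_0\}$ with at most $p^{Cs}$ points. The master minimizes $\sum_i\{Y_i-\psi'(\bX_i^\tp\bb)\}^2$ over this net on its first fold. The excess loss of each point over $\bb^*$ is bounded by one, and its second moment is at most four times its mean. By Bernstein's inequality and a union bound, with probability at least $1-1/p$ the minimizer satisfies
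\[
\E_{\bX}\{\psi'(\bX^\tp\widehat\bb)-\psi'(\bX^\tp\bb^*)\}^2\le Cs\log p/n .
\]
By \eqref{eq:trunc}, the $2s$-sparse vector $\bh=\bb^*-\widehat\bb$ has $|\bh|_2^2\le Cs\log p/n$.

The master next applies \eqref{eq:rec} with $l=1$ to the vectors $\psi''(\bX_i^\tp\widehat\bb)^{1/2}\bX_i$ from its second fold. They are sub-Gaussian, and by \eqref{eq:trunc} their second moment $\bm H$ has $\Lambda_{\min}(\bm H)\ge c$. Proposition \ref{prop:dir}, with a larger $K_0$, gives $|\bm H\hw-\be_1|_\infty\le C\sqrt{\log p/n}$ and $|\hw|_2\le C$. With one number from each worker, the master computes
\[
\bar\beta_1=\widehat\beta_1+\frac1{|\cI|}\sum_{i\in\cI}\hw^\tp\bX_i\{Y_i-\psi'(\bX_i^\tp\widehat\bb)\}.
\]
Its conditional variance is at most $C/N$. By Taylor's theorem, its conditional bias is at most
\[
|\bm H\hw-\be_1|_\infty|\bh|_1+\E\big[|\hw^\tp\bX|(\bX^\tp\bh)^2\big]\le Cs\log p/n .
\]
Chebyshev's inequality completes the proof.
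\end{proof}

\end{document}
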